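# A Short Proof of Sequential Convergence for a Federated Minimax Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated minimax problems arise when several clients jointly train a model against an inner maximization. For one method in this setting, the inexact Douglas–Rachford scheme FFMDR, convergence of the iterates has been claimed under a Kurdyka–Łojasiewicz (KL) assumption on a potential function with six blocks of variables. We give a short, self-contained proof. Each client holds a quadratic upper model of its loss, and the server minimizes the sum of these models and the regularizer. A local update at least halves the gap between model and loss at the server's point. This observation yields both the $O(1/T)$ stationarity bound and the convergence of the iterates, and it needs the KL property only for the objective. We also show that the original theorem cannot hold exactly as printed: its sublinear exponent is too large, and it omits a normalization used in its proof. We prove it with these two corrections, and the corrected exponent is sharp.

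## 1 Introduction

In federated learning, clients train a common model while keeping their data local. In tasks such as adversarial training and AUC maximization, a client's loss is itself a maximum. This leads to the problem

$$\min_{z\in\mathbb R^l}\ \Phi(z):=\sum_{i=1}^n F_i(z)+g(z),\qquad F_i(z):=\max_{y\in\mathbb R^{l'}}f_i(z,y),\tag{1}$$

where $f_i$ is smooth and strongly concave in $y$, and $g$ is proper and closed. No convexity in $z$ is assumed.

Anonymous (n.d.), which we call the source paper, introduced the Fast Federated Minimax DR (FFMDR) method for this problem. We prefix its theorem and equation numbers with S. Its main result, Theorem S3, concerns deterministic local solvers with full participation. It asserts that the iterates converge when a potential function $H$ has KL exponent $\alpha$. The stated rate is finite for $\alpha=0$, linear for $\alpha\in(0,\frac12]$, and $O(t^{-1/(4\alpha-2)})$ for $\alpha\in(\frac12,1)$. Theorem S2 gives an $O(1/T)$ stationarity bound with stochastic solvers and partial participation. The proofs occupy equations S20–S108.

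Table 1: Comparison of the two proofs.

| | Source paper | This paper |
|---|---|---|
| Descent argument | expansion of the potential, block by block | contraction of one residual per client |
| Auxiliary parameters to tune | five | none |
| Rounds in the subgradient bound | four | one |
| KL inequality applied to | six-block potential $H$ | objective $\Phi$ |
| Boundedness and rate recursion | referred to earlier papers | proved here |

### 1.1 Contributions

We derive both results from two elementary estimates about a single client (Lemmas 1 and 2). We use no lemma of the source paper, and we do not need its descent inequality, Theorem S1. Our sequential convergence theorem assumes the KL property only for $\Phi$. Proposition 2 shows that the assumption on $H$ implies this with the same exponent.

Theorem S3 is false as printed, and our version departs from it in two places.

1. For $\alpha>\frac12$, we prove the rate $O(t^{-(1-\alpha)/(2\alpha-1)})$. Example 1 shows that this rate is attained, so the printed one fails. The printed exponent does hold for successive differences of the iterates.
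2. To pass from the source's parameter conditions to ours, we assume that the smoothness constant $L$ of the $F_i$ is at least $1$. The source uses this tacitly: equation S23 takes $L$ as a Lipschitz constant of a map of the form $w\mapsto(w,y(w))$. Example 2 shows that for small $L$ the printed conditions allow the iterates to cycle. Our own condition, Assumption 3, is scale invariant and applies to every $L$.

### 1.2 Related work

**Splitting and majorization.** Li & Pong (2016) analyzed nonconvex Douglas–Rachford (DR) splitting through a merit function. Themelis & Patrinos (2020) simplified that theory, using the fact that an exact DR step minimizes a majorizing model. Keeping one upper model per summand is the idea of MISO (Mairal, 2015). The argument closest to ours is the analysis of MISO and related methods by Latafat et al. (2022), whose Lemma 2.3 is the error-free counterpart of our gap bounds. We add two things: a model that remains an upper bound under inexact minimax solves, and a contraction estimate that handles the DR step and the solver error together.

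**Inexact federated methods.** FFMDR extends FedDR (Tran-Dinh et al., 2021), which has an $O(1/T)$ bound for minimization with partial participation. Zhou & Li (2023) add solver tolerances to an augmented Lagrangian, a device similar to the error term in our model. Dai et al. (2026) use a different relative-error rule and, in the nonconvex case, obtain an $O(1/T)$ bound and stationarity of accumulation points. These results do not give Theorem S3, and we know of no proof of it beyond the argument in the source paper.

**KL analysis.** The last part of our proof is the standard argument of Attouch & Bolte (2009), with the compactness step of Bolte et al. (2014). Bolte & Pauwels (2016) developed it for majorization methods, and Chen et al. (2021) for centralized minimax problems. Lin et al. (2026) impose the KL property on the original objective for ADMM and obtain the same two sublinear exponents as we do. We claim no novelty for this part, but give it in full.

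## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and $\operatorname{Prox}_{\beta h}(x)$ for the set of minimizers of $h+\frac1{2\beta}\|\cdot-x\|^2$. We use three textbook facts (Rockafellar & Wets, 1998, 8.7, 8.8 and 10.1):

- $\partial(h+g)=\nabla h+\partial g$ when $h$ is continuously differentiable.
- Every minimizer $z$ of a proper function $h$ is *stationary*, meaning $0\in\partial h(z)$.
- If $z^k\to z$, $h(z^k)\to h(z)<\infty$ and $\partial h(z^k)\ni v^k\to v$, then $v\in\partial h(z)$.

**Assumption 1.** *Each $f_i$ has an $L_f$-Lipschitz gradient and is $\mu$-strongly concave in $y$. The function $g$ is proper and closed, and $\inf\Phi>-\infty$.*

Put $\kappa:=L_f/\mu\ge1$ and $L:=L_f(1+\kappa)$, and let $y_i(x)$ be the maximizer of $f_i(x,\cdot)$. The following facts are standard (Lin et al., 2020; Themelis & Patrinos, 2020) and are reproved in Appendix A.

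**Proposition 1.** *The map $y_i$ is $\kappa$-Lipschitz and $\nabla F_i$ is $L$-Lipschitz. If $0<\beta L\le\frac19$, then $P_i:=\operatorname{Prox}_{\beta F_i}$ is single-valued and*

$$x=P_ix+\beta\nabla F_i(P_ix).$$

*In that case $I-P_i$ is $\frac18$-Lipschitz, and $S_i(x):=(P_ix,\,y_i(P_ix))$ is $\frac98(1+\kappa)$-Lipschitz.*

Thus $S_i(x)$ is the exact solution of the local problem $\min_w\max_y f_i(w,y)+\frac1{2\beta}\|w-x\|^2$.

**Definition 1 (KL exponent).** *A proper closed function $h$ has KL exponent $\alpha\in[0,1)$ if every $\bar z$ with $\partial h(\bar z)\neq\emptyset$ has an open neighborhood $U$ and constants $c,\eta>0$ such that*

$$(h(z)-h(\bar z))^\alpha\le c\operatorname{dist}(0,\partial h(z))\quad\text{for } z\in U \text{ with } 0<h(z)-h(\bar z)<\eta.$$

## 3 FFMDR as a majorization method

Client $i$ stores $x_i^t$ and $u_i^t=(w_i^t,y_i^t)$. Let $\mathbb E_t$ denote expectation conditional on the history through the iterates with index $t$. Let $\mathbb E_t^i$ condition also on client $i$ taking part in the next update. Solver outputs are assumed to have finite conditional second moments.

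---

**Algorithm 1** FFMDR (Anonymous, n.d.)

Choose $z^0$, $x_i^0$ and $y_i^0$, and set $w_i^0=z^0$. For $t=0,1,\dots$:

1. Draw a set $\mathcal S^t$ of clients. The other clients keep their variables.
2. Each $i\in\mathcal S^t$ sets
$$x_i^{t+1}=x_i^t+z^t-w_i^t\tag{2}$$
and computes $u_i^{t+1}$ with
$$\mathbb E_t^i\|u_i^{t+1}-S_i(x_i^{t+1})\|^2\le\epsilon_w\,\mathbb E_t^i\|u_i^{t+1}-u_i^t\|^2.\tag{3}$$
3. The server chooses
$$z^{t+1}\in\operatorname{Prox}_{\frac\beta n g}\Big(\frac1n\sum_{i=1}^n(2w_i^{t+1}-x_i^{t+1})\Big).\tag{4}$$

---

If the clients use different tolerances, $\epsilon_w$ is the largest. Capital letters denote stacked vectors, such as $X^t=(x_1^t,\dots,x_n^t)$ and $Z^t=(z^t,\dots,z^t)$.

**Remark 1.** The variables $y_i$ are never averaged, so the method addresses a sum of maxima, as in equation S4. That equation carries a factor $1/n$, whereas the updates and Theorem S2 correspond to the plain sum. We follow the updates throughout, including in the definition of $H$. An average can be handled by absorbing $1/n$ into $f_i$.

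**Assumption 2.** *Given the history, $i\in\mathcal S^t$ with probability $p_i$, and $p:=\min_ip_i>0$.*

**Assumption 3.** *$0<\beta L\le\frac19$ and $\sqrt{\epsilon_w}\le\frac1{30(1+\kappa)}$.*

For each client, define the solver error, the residual and the model:

$$\begin{gathered}e_i^t:=\|u_i^t-S_i(x_i^t)\|,\qquad r_i^t(z):=\big(\|z-w_i^t\|^2+25(e_i^t)^2\big)^{1/2},\\ Q_i^t(z):=F_i(w_i^t)+\frac1\beta\langle x_i^t-w_i^t,\,z-w_i^t\rangle+\frac1{2\beta}r_i^t(z)^2.\end{gathered}$$

Up to an additive constant, $Q_i^t(z)$ equals $\frac1{2\beta}\|z-(2w_i^t-x_i^t)\|^2$. Hence the server step (4) says exactly that

$$z^t\ \text{ minimizes }\ M_t:=g+\sum_iQ_i^t\qquad(t\ge1).\tag{5}$$

The first lemma shows that the residual measures the gap between model and loss. The second shows that a local update halves the residual. Both hold under Assumptions 1–3.

**Lemma 1.** *For all $i$, $t$ and $z$,*

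$$\frac{r_i^t(z)^2}{3\beta}\le Q_i^t(z)-F_i(z)\le\frac{2r_i^t(z)^2}{3\beta},\qquad\|\nabla Q_i^t(z)-\nabla F_i(z)\|\le\frac{4r_i^t(z)}{3\beta}.$$

In particular, $M_t$ is closed and coercive, so the server step is well defined.

**Lemma 2.** *For all $i$ and $t$, we have $\mathbb E_t^i\big[r_i^{t+1}(z^t)^2\big]\le\frac14r_i^t(z^t)^2$.*

## 4 Convergence analysis

### 4.1 Communication Complexity of Algorithm 1

Our potential is the value of the server's model. Set

$$V_t:=M_t(z^t),\qquad R_t:=\Big(\sum_ir_i^t(z^t)^2\Big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1–3,*

$$\Phi(z^t)\le V_t\le\Phi(z^t)+\frac2{3\beta}R_t^2\qquad(t\ge0),\tag{6}$$

$$\mathbb E_tV_{t+1}\le V_t-\frac p{6\beta}R_t^2\qquad(t\ge0),\tag{7}$$

$$\operatorname{dist}(0,\partial\Phi(z^t))\le\frac{4\sqrt n}{3\beta}R_t\qquad(t\ge1).\tag{8}$$

Summing (7) gives the complexity bound.

**Theorem 2.** *Under Assumptions 1–3, for every $T\ge0$,*

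$$\frac1{T+1}\sum_{t=1}^{T+1}\mathbb E\operatorname{dist}^2(0,\partial\Phi(z^t))\le\frac{32\,n}{3\beta p\,(T+1)}\Big(\Phi(z^0)-\inf\Phi+\frac{25}{2\beta}\sum_i(e_i^0)^2\Big).$$

**Remark 2.** This is the $O(n/(pT))$ bound of Theorem S2. By Proposition 2(i) below, it covers all parameters allowed there. The constants necessarily differ: the printed bound omits $\inf\Phi$, so subtracting a large constant from $g$ would make it negative. We count communication rounds only and do not study the cost of the local solver.

### 4.2 Sequential Convergence of Algorithm 1

**Assumption 4.** *Every client takes part in every round, and (3) holds without expectations.*

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\Phi$ be level-bounded with KL exponent $\alpha$. Then $\omega^t:=(X^t,W^t,Z^t,Y^t)$ converges to some $\omega^*$, and $\lim_t z^t$ is stationary for $\Phi$. Moreover:*

*(i) If $\alpha\le\frac12$, then $\|\omega^t-\omega^*\|=O(\rho^t)$ for some $\rho\in(0,1)$.*

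*(ii) If $\alpha>\frac12$, then $\|\omega^t-\omega^*\|=O\big(t^{-\frac{1-\alpha}{2\alpha-1}}\big)$ and $\|\omega^{t+1}-\omega^t\|=O\big(t^{-\frac1{4\alpha-2}}\big)$.*

It remains to compare our hypotheses with those of the source paper. Under full participation, its potential is

$$\begin{aligned}H(X,W,Z,Y,W',Y')={}&F(W)+\tilde g(Z)+\frac{\|X-W\|^2-\|X-Z\|^2}{2\beta}+\frac{\|W-Z\|^2}\beta\\&+c_1\|W-W'\|^2+c_2\|Y-Y'\|^2,\end{aligned}$$

with constants $c_1,c_2>0$. Here $F(W)=\sum_iF_i(w_i)$, while $\tilde g(Z)$ is $g(z)$ if $Z=(z,\dots,z)$ and $+\infty$ otherwise.

The parameter conditions of Theorem S1, which the later theorems inherit, include

$$(1+\beta L)^2-\tfrac32+\tfrac52\beta L<-\delta_\beta,\tag{9}$$

$$\Big(\frac{2\Gamma}{(1/\beta-L)^2}+\frac1{2\tau^2(1/\beta-L)}\Big)6CL^2\epsilon_w\le\frac{\delta-\delta_\epsilon}\beta.\tag{10}$$

Here $0<\delta\le\delta_\beta<\frac12$, $\delta_\epsilon>0$, $\iota>0$, $\tau\in(0,1)$, and

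$$\Gamma=\frac{3/\iota+\iota+2\beta L}{\beta},\qquad C=2\Big(\frac{(L_f+1/\beta)^2}{\mu^2}+1\Big)(L_f+1/\beta)^2.$$

The other conditions of Theorem S1 involve only $\beta L$ and the auxiliary constants. Theorem S2 adds a condition that implies

$$\beta^2C\epsilon_w\le2\delta.\tag{11}$$

**Proposition 2.** *Let Assumption 1 hold.*

*(i) Conditions (9) and (10) imply Assumption 3 if $L\ge1$. Conditions (9) and (11) imply it for every $L$.*

*(ii) If $H$ has KL exponent $\alpha$, then so does $\Phi$.*

*(iii) If $H$ has KL exponent $\alpha$ and $\Phi$ has a stationary point, then $\alpha\ge\frac12$.*

**Corollary 1 (Theorem S3, corrected).** *Let Assumptions 1 and 4 and conditions (9) and (10) hold, with $L\ge1$. Let $F$ and $g$ be bounded below, let $g$ be level-bounded, and let $H$ have KL exponent $\alpha$. Then all conclusions of Theorem 3 hold. The assertion of finite convergence for $\alpha=0$ holds vacuously, because that case cannot occur.*

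## 5 Examples

Both examples have $n=1$, scalar variables and $F=0$. Put $v=(z-w,\ x-w,\ w-w',\ y-y')$. Then $(z,v,y)$ is a linear coordinate system on $\mathbb R^6$, in which

$$H=g(z)+q(v),\qquad q(v)=\frac1\beta\Big(v_1v_2+\frac{v_1^2}2\Big)+c_1v_3^2+c_2v_4^2.$$

The quadratic form $q$ is nondegenerate. Hence, for some $c>0$,

$$\operatorname{dist}(0,\partial H)\ge c\big(\operatorname{dist}(0,\partial g(z))+\|v\|\big).\tag{12}$$

**Example 1 (the sublinear rate is sharp).** Fix $\alpha\in(\frac12,1)$ and let $m=1/(1-\alpha)>2$. Take $f_1(x,y)=-y^2/2$ and $g(z)=|z|^m$, so that $L=2$.

Near a point with $(z,v)\ne0$, the right side of (12) is bounded away from zero. At a point with $(z,v)=0$ we have $H=0$, and nearby

$$|H|^\alpha\le|z|^{m-1}+O(\|v\|^{2\alpha})=O(\operatorname{dist}(0,\partial H)).$$

So $H$ has KL exponent $\alpha$.

Choose any admissible parameters, start from $x^0=w^0=z^0=1$ and $y^0=0$, and solve the local problems exactly. Then $w^{t+1}=x^{t+1}=z^t$ and $z^t-z^{t+1}=\beta m(z^{t+1})^{m-1}$, so $z^t\downarrow0$. By the mean value theorem,

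$$(z^{t+1})^{2-m}-(z^t)^{2-m}\le(m-2)(z^{t+1})^{1-m}(z^t-z^{t+1})=\beta m(m-2).$$

Therefore $z^t\ge(1+\beta m(m-2)t)^{-1/(m-2)}$. Since

$$\frac1{m-2}=\frac{1-\alpha}{2\alpha-1}<\frac1{4\alpha-2},$$

our rate for $\|\omega^t-\omega^*\|$ is attained and the rate in Theorem S3(iii) fails.

**Example 2 (a normalization is needed).** Take $f_1(x,y)=-\frac\mu2(y-7x)^2$, let $g$ be the indicator of $[-3,3]$, and set $\epsilon_w=\frac1{50}$. Then $\kappa=50$ and $S_1(x)=(x,7x)$. By (12), $H$ has KL exponent $\frac12$.

Start from $x^0=w^0=z^0=-1$ and $y^0=7$, and let

$$(x^t,w^t,y^t,z^t)=(-1)^t(1,-1,7,-3)\qquad(t\ge1).$$

This sequence does not converge. It satisfies (2) and (4), and both sides of (3) equal $4$.

Now fix $\beta L=\frac1{100}$ and admissible auxiliary constants with $\delta_\epsilon<\delta$, and let $\mu\to0$. After multiplication by $\beta$, the left side of (10) is a constant times $L^2$, which tends to zero. So all conditions of Theorem S1 hold for small $\mu$. So does the condition $12\max\{1,L\}\epsilon_w\le\frac14$ added in the source's appendix.

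## 6 Conclusion

FFMDR minimizes a sum of quadratic upper models, and each local update shrinks one model's gap by a fixed factor. The same residual then controls the decrease of the potential, its distance from the objective, and the subgradient. This gives the complexity bound and the sequential convergence theorem, with the sharp sublinear exponent, under a KL assumption on the objective alone.

## References

Anonymous. A fast federated method for minimax problems with sequential convergence guarantees. Manuscript under double-blind review, n.d.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41(2):442–465, 2016.

J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

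Z. Chen, Y. Zhou, T. Xu, and Y. Liang. Proximal gradient descent-ascent: Variable convergence under KŁ geometry. In *ICLR*, 2021.

S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Math. Program.*, 2022. arXiv:1906.10053.

G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.*, 159:371–401, 2016.

H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25(2):829–855, 2015.

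R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30(1):149–181, 2020.

Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR – randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. In *NeurIPS*, 2021.

S. Zhou and G. Y. Li. Federated learning via inexact ADMM. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023. arXiv:2204.10607.

## A Proofs of Proposition 1 and Lemmas 1 and 2

These proofs concern one client and one round. We drop the indices $i$ and $t$, and mark the next iterate with a superscript $+$.

*Proof of Proposition 1.* Strong concavity and $\nabla_yf(x,y(x))=0=\nabla_yf(x',y(x'))$ give

$$\mu\|y(x)-y(x')\|\le\|\nabla_yf(x,y(x'))\|\le L_f\|x-x'\|.$$

By the definition of $F$,

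$$f(x',y(x))-f(x,y(x))\le F(x')-F(x)\le f(x',y(x'))-f(x,y(x')).$$

Both bounds equal $\langle\nabla_xf(x,y(x)),x'-x\rangle+O(\|x'-x\|^2)$. Hence $\nabla F(x)=\nabla_xf(x,y(x))$, which is $L$-Lipschitz.

If $\beta L\le\frac19$, the problem defining $Px$ is strongly convex, with optimality condition $x=Px+\beta\nabla F(Px)$. This gives $\|Px-Px'\|\le\|x-x'\|+\frac19\|Px-Px'\|$, so $P$ is $\frac98$-Lipschitz. The claims for $I-P=\beta\nabla F\circ P$ and for $S$ follow. ∎

*Proof of Lemma 1.* Put $d=\|z-w\|$ and $r=r(z)$, so that $r^2=d^2+25e^2\ge10de$. Let $v=x-w-\beta\nabla F(w)$. The map $I+\beta\nabla F$ is $\frac{10}9$-Lipschitz and sends $Px$ to $x$, so $\|v\|\le\frac{10}9e$. By the definition of $Q$,

$$2\beta\big(Q(z)-F(z)\big)-r^2=2\langle v,z-w\rangle-2\beta\big(F(z)-F(w)-\langle\nabla F(w),z-w\rangle\big).$$

The right side has absolute value at most $\frac{20}9de+\frac19d^2\le\frac13r^2$. This proves the two gap bounds. Finally,

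$$\beta\big(\nabla Q(z)-\nabla F(z)\big)=v+(z-w)+\beta\big(\nabla F(w)-\nabla F(z)\big)$$

has norm at most $\frac{10}9(e+d)\le\frac43r$. ∎

*Proof of Lemma 2.* Keep the notation $d$ and $r$, now with $z=z^t$, and let $\bar e=(\mathbb E_t^i(e^+)^2)^{1/2}$. By (2), $\|x^+-x\|=d$. Passing from $u^+$ to $u$ through $S(x^+)$ and $S(x)$ gives

$$\|u^+-u\|\le e^++\tfrac98(1+\kappa)d+e.$$

Since $\sqrt{\epsilon_w}\le\frac1{30(1+\kappa)}\le\frac1{60}$, the rule (3) and Minkowski's inequality yield $60\bar e\le\bar e+\frac94d+e$. As $d\le r$ and $e\le r/5$, we get $\bar e\le\frac{49}{1180}r\le\frac r{24}$.

By (2) again,

$$z-w^+=\big[(I-P)x^+-(I-P)x\big]+(w-Px)-(w^+-Px^+),$$

so $\|z-w^+\|\le\frac d8+e+e^+$. By Cauchy–Schwarz, $\frac d8+e\le(\frac1{64}+\frac1{25})^{1/2}r\le\frac r4$. Therefore

$$r^+(z)\le\|z-w^+\|+5e^+\le\frac r4+6e^+.$$

Minkowski's inequality now gives $(\mathbb E_t^i\,r^+(z)^2)^{1/2}\le\frac r4+6\bar e\le\frac r2$. ∎

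## B Details for Section 4.1

*Proof of Theorem 1.* Summing the gap bounds of Lemma 1 over $i$ gives (6).

Write $r=r_i^t(z^t)$. By Lemmas 1 and 2,

$$\mathbb E_t^i\,Q_i^{t+1}(z^t)\le F_i(z^t)+\frac{r^2}{6\beta}\le Q_i^t(z^t)-\frac{r^2}{6\beta}.$$

An absent client keeps its model, so $\mathbb E_tM_{t+1}(z^t)\le V_t-\frac p{6\beta}R_t^2$. Since $V_{t+1}\le M_{t+1}(z^t)$ by (5), this proves (7).

For $t\ge1$, (5) gives $-\sum_i\nabla Q_i^t(z^t)\in\partial g(z^t)$. Hence $\sum_i(\nabla F_i-\nabla Q_i^t)(z^t)\in\partial\Phi(z^t)$. The gradient bound of Lemma 1 and Cauchy–Schwarz give (8). ∎

*Proof of Theorem 2.* We may assume $\Phi(z^0)<\infty$. Since $w_i^0=z^0$, we have $V_0=\Phi(z^0)+\frac{25}{2\beta}\sum_i(e_i^0)^2$. Since $V_t\ge\inf\Phi$, taking expectations in (7) and summing gives

$$\sum_{t\ge0}\mathbb ER_t^2\le\frac{6\beta}p(V_0-\inf\Phi).$$

Now apply (8). ∎

## C Details for Section 4.2

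*Proof of Theorem 3.* Here (7) holds with $p=1$ and without expectation, and $V_t$ is finite for $t\ge1$.

**Accumulation points.** By (6) and (7), $V_t$ decreases to a finite limit $V_*$, $R_t\to0$, and $\Phi(z^t)\to V_*$. Since $\Phi$ is level-bounded, $\{z^t\}$ is bounded.

Suppose $z^t\to\bar z$ along a subsequence. Along it, $r_i^t(\bar z)\le R_t+\|z^t-\bar z\|\to0$, so (5) and Lemma 1 give

$$V_t\le M_t(\bar z)\le\Phi(\bar z)+o(1).$$

Thus $V_*\le\Phi(\bar z)$, and closedness of $\Phi$ gives equality. By (8), $\bar z$ is stationary.

**The KL inequality.** Put $\Delta_t=V_t-V_*$ and $\theta=\max\{\alpha,\frac12\}$. Finitely many of the neighborhoods in Definition 1, centered at accumulation points, cover the compact set of accumulation points. Their union contains $z^t$ for all large $t$. Since $\Phi(z^t)\to V_*$, the KL inequality and (8) give $(\Phi(z^t)-V_*)_+^\theta=O(R_t)$. Then (6) and $2\theta\ge1$ give

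$$\Delta_t^\theta\le(\Phi(z^t)-V_*)_+^\theta+\Big(\frac{2R_t^2}{3\beta}\Big)^\theta=O(R_t).$$

By (7), there are therefore $b_1,b_2>0$ such that, for large $t$,

$$\Delta_t-\Delta_{t+1}\ge\frac{R_t^2}{6\beta}\ge b_1R_t\Delta_t^\theta\ge b_2\Delta_t^{2\theta}.\tag{13}$$

**Convergence.** If $\Delta_t>0$, concavity of $s\mapsto s^{1-\theta}$ and (13) give

$$\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)b_1R_t.$$

If $\Delta_t=0$, both sides vanish. Hence $\sum_{s\ge t}R_s=O(\Delta_t^{1-\theta})$. By (2) and the definition of $R_t$,

$$\|x_i^{t+1}-x_i^t\|=\|z^t-w_i^t\|\le R_t,\qquad\|u_i^t-S_i(x_i^t)\|\le R_t.$$

So $x_i^t$ converges and lies within $\sum_{s\ge t}R_s$ of its limit. Since $S_i$ is Lipschitz, $u_i^t$ and then $z^t$ also converge, with

$$\|\omega^t-\omega^*\|=O(\Delta_t^{1-\theta}),\qquad\|\omega^{t+1}-\omega^t\|=O(R_t+R_{t+1})=O(\Delta_t^{1/2}).\tag{14}$$

**Rates.** If some $\Delta_t$ vanishes, (14) shows that $\omega^t$ is eventually constant, so assume that none does. For $\theta=\frac12$, (13) gives $\Delta_{t+1}\le(1-b_2)\Delta_t$. For $\theta>\frac12$, convexity of $s\mapsto s^{1-2\theta}$ and (13) give

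$$\Delta_{t+1}^{1-2\theta}-\Delta_t^{1-2\theta}\ge(2\theta-1)b_2,$$

so $\Delta_t=O(t^{-1/(2\theta-1)})$. Substituting into (14) proves (i) and (ii). ∎

### C.1 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* (i) Put $s=\beta L$. Expanding (9) gives $0<\delta<(1-9s)/2$, so $s<\frac19$. Since $L=\mu\kappa(1+\kappa)$,

$$\beta^2C\ge\frac2{(\beta\mu)^2}\ge\frac{2(1+\kappa)^2}{s^2}.$$

The bracket in (10) is at least $\beta/2$, so (10) implies $6\beta^2CL^2\epsilon_w\le1$. For $L\ge1$ this gives $(1+\kappa)^2\epsilon_w\le s^2/12<\frac1{900}$. If instead (11) holds, then

$$(1+\kappa)^2\epsilon_w\le\delta s^2\le\frac{s^2(1-9s)}2\le\frac2{2187}<\frac1{900},$$

because the cubic is largest on $[0,\frac19]$ at $s=\frac2{27}$.

(ii) For $z\in\mathbb R^l$, let $Z=(z,\dots,z)$ and

$$\zeta(z)=(Z+\beta\nabla F(Z),\,Z,\,Z,\,0,\,Z,\,0).$$

The map $\zeta$ is continuous and $H(\zeta(z))=\Phi(z)$. At $\zeta(z)$, the gradient of the smooth part of $H$ is $\nabla F(Z)$ in the $Z$-block and zero in all other blocks.

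For $Z'=(z',\dots,z')$ and $\xi=(\xi_1,\dots,\xi_n)$, we have $\langle\xi,Z'-Z\rangle=\langle\sum_i\xi_i,z'-z\rangle$. The definition of the subdifferential therefore gives $\xi\in\partial\tilde g(Z)$ whenever $\sum_i\xi_i\in\partial g(z)$.

Given $v\in\partial\Phi(z)$, take $\xi_i=v/n-\nabla F_i(z)$. This produces a subgradient of $H$ at $\zeta(z)$ with $Z$-block $(v/n,\dots,v/n)$ and all other blocks zero. Hence

$$\operatorname{dist}(0,\partial H(\zeta(z)))\le\operatorname{dist}(0,\partial\Phi(z)).$$

The KL inequality for $H$ at $\zeta(\bar z)$, applied to the points $\zeta(z)$, now gives the one for $\Phi$ at $\bar z$.

(iii) Let $\bar z$ be stationary, so that $0\in\partial H(\zeta(\bar z))$ by the construction above. Replace the $Y$-block of $\zeta(\bar z)$ by a small $Y\ne0$. This raises $H$ by $c_2\|Y\|^2$, and the new point has a subgradient of norm $O(\|Y\|)$. The KL inequality forces $\|Y\|^{2\alpha}=O(\|Y\|)$ as $Y\to0$, so $\alpha\ge\frac12$. ∎

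*Proof of Corollary 1.* Since $F$ is bounded below and $g$ is level-bounded, $\Phi$ is level-bounded. By Proposition 2(i) and (ii), Theorem 3 applies. It provides a stationary point, so Proposition 2(iii) excludes $\alpha=0$. ∎
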